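# A sharp inertia threshold for the concentration of the iteration number of the projection gradient algorithm for split equality feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many iterations the inertial projection gradient algorithm needs on a consistent split equality feasibility problem when its initial point is random. The algorithm uses exact projections, a constant admissible stepsize and a constant inertial parameter $\theta\in[0,1)$. It stops when the residual and the last step are jointly below $\varepsilon$. The initial point is a $\sigma$-Lipschitz image of a Gaussian vector. If $\theta\le 1/3$, then, up to a fixed relative change of the tolerance, the iteration number concentrates in a window of length $O(\sigma^2/\varepsilon^2)$, for all closed convex sets and in every dimension. If $\theta>1/3$ and $\sigma$ is small compared with the initial distance $R$ to the solutions, the window is $O\big(R^2/(\varepsilon^2\log^2(R/\sigma))\big)$. Examples in $\mathbb R^2$ and $\mathbb R^4$ show that both orders are attained for small $\sigma$ and $\varepsilon$. For $\theta\le1/3$ we also prove concentration for random operators under boundedness and solvability conditions.

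**Keywords:** Split equality feasibility problem, inertial algorithm, halting time, concentration of measure, algorithmic stability.

**2020 MSC:** 47J25, 65K05, 90C25, 60E15.

## 1. Introduction

Consider real Hilbert spaces $H_1,H_2,H_3$, nonempty closed convex sets $C\subset H_1$ and $Q\subset H_2$, and bounded linear operators $A:H_1\to H_3$ and $B:H_2\to H_3$. The split equality feasibility problem (SEFP) of Moudafi [17] asks for
$$x\in C,\quad y\in Q\quad\text{with}\quad Ax=By. \tag{1.1}$$
The case $B=I$ is the split feasibility problem of Censor and Elfving [8]. The basic method for (1.1) is the projection gradient algorithm of Byrne and Moudafi [6],
$$\begin{cases}x^{k+1}=P_C\big(x^k-\gamma A^*(Ax^k-By^k)\big),\\ y^{k+1}=P_Q\big(y^k+\gamma B^*(Ax^k-By^k)\big).\end{cases}\tag{1.2}$$

Following the work of Dang, Sun and Xu [9] on the case $B=I$, Li, Kao and Che [16] added inertia to (1.2). They also replaced $C,Q$ by half-spaces and chose the stepsize adaptively. Besides proving weak convergence, they reported an observation that their theory does not address. In series of 500 runs from random initial points, with inertial parameter at most $0.2$, they found the number of iterations to be "stationary".

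Concentration of the halting time has been observed for many algorithms [10]. Deift and Trogdon [11] proved it for the conjugate gradient method, and Paquette et al. [19] proved it for first-order methods on least squares. Both results concern linear problems with large random matrices. For nonlinear iterations on random data, the mean-field results [7, 12] treat coordinatewise nonlinearities over a bounded or slowly growing time horizon. We know of no result for arbitrary convex sets and arbitrarily long runs.

We settle this question for (1.2) with a constant inertial parameter $\theta\in[0,1)$. Put $G(x,y)=Ax-By$. We assume $\gamma\|G\|^2\le1$ and absorb $\sqrt\gamma$ into $A$ and $B$. Let $N_\varepsilon$ be the first index at which the residual and the last step are jointly at most $\varepsilon$. Suppose that (1.1) is consistent and that the initial point is a $\sigma$-Lipschitz image of a Gaussian vector, typically within distance $R$ of the solutions. For every $\theta$ one has $N_\varepsilon=O(1+R^2/\varepsilon^2)$, so the worst-case bound shows no threshold. The fluctuations do. The following statements on concentration allow a fixed relative change of the tolerance.

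1. If $\theta\le1/3$, then $N_\varepsilon$ concentrates in a window of length $O(\sigma^2/\varepsilon^2)$, whatever the sets and the dimension (Theorem 3.7(a)).
2. If $1/3<\theta<1$ and $\sigma\le R/4$, the window is $O\big(R^2/(\varepsilon^2\log^2(R/\sigma))\big)$ (Theorem 3.7(b)).
3. Both orders are attained (Example 4.1 and Theorem 4.3). In particular, let $\theta>1/3$, let $\sigma$ be small and let $\varepsilon\le\log^{-2}(1/\sigma)$. Then there is a problem in $\mathbb R^4$, depending on $\theta,\sigma,\varepsilon$, on which 40% of the runs stop within $O(\log(1/\sigma)\log(1/\varepsilon))$ iterations. Another 40% need the worst-case number $\varepsilon^{-2}$, up to a factor of order $\log^2(1/\sigma)$.
4. If $\theta\le1/3$, the operators may be random too, provided that with high probability the stepsize is admissible and the initial point and some solution are bounded (Theorem 3.8). For Gaussian matrices with entries of variance $O(1/n)$, the relative window is $O(1/(n\varepsilon^2))$.

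Our results need exact projections and a constant stepsize. They do not cover the half-space relaxation or the adaptive stepsize of [16]; see Remark 4.5.

Several ingredients have earlier sources. The number $1/3$ and the Lyapunov function in Lemma 3.4 come from the convergence theorem of Alvarez and Attouch [1] for monotone operators. We apply that function to the difference of two runs. Nonexpansiveness of gradient steps underlies the stability theory in [13]. Attia and Koren [2] proved that Nesterov's method, whose inertial parameter tends to one, is exponentially unstable. They did so by prescribing the curvature met at successive iterates, and we use this idea in Section 4. That stability need not imply incremental stability is known in control theory [15]. Lemma 3.5 is related to the comparisons of inertial methods with steepest descent in [3, 14] and to the error estimates in [18]. The new points are the concentration theorems, the exact threshold for constant inertia, and the exact logarithmic order above it.

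Section 2 fixes notation and recalls two lemmas. Section 3 states the algorithm and proves the upper bounds. Section 4 gives the examples showing that they are sharp.

## 2. Preliminaries

Write $H=H_1\times H_2$, $z=(x,y)$, $S=C\times Q$ and $\Gamma=\{z\in S: Gz=0\}$. Unless stated otherwise, $\|G\|\le1$. Set
$$F(z)=\tfrac12\|Gz\|^2,\qquad W=I-G^*G,\qquad \langle z,v\rangle_W=\langle Wz,v\rangle .$$
Since $0\le W\le I$, the corresponding seminorm satisfies
$$\|Wz\|\le\|z\|_W\le\|z\|,\qquad \|z\|^2=\|z\|_W^2+\|Gz\|^2 .$$
We put $m=1/(1-\theta)$, so that $1+\theta m=m$. The notation $a\lesssim b$ means $a\le\kappa b$ with a constant $\kappa$ depending only on $\theta$.

The metric projection satisfies $\langle z-P_Sz,v-P_Sz\rangle\le0$ for $v\in S$. It is firmly nonexpansive, that is, $\|P_Sz-P_Sv\|^2\le\langle z-v,P_Sz-P_Sv\rangle$ for all $z,v$. The next lemma is a form of the standard proximal gradient inequality [4].

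**Lemma 2.1.** *Let $u\in H$, $z^+=P_S(Wu)$ and $v\in S$. Then*
$$F(v)\ge F(z^+)+\langle u-z^+,v-z^+\rangle_W+\tfrac12\|G(v-z^+)\|^2,\tag{2.1}$$
$$\|Gz^+\|^2+\|z^+-v\|^2\le\|Gv\|^2+\|u-v\|^2.\tag{2.2}$$

*Proof.* Since $Wu-z^+=W(u-z^+)-G^*Gz^+$, the projection inequality gives $\langle u-z^+,v-z^+\rangle_W\le\langle Gz^+,G(v-z^+)\rangle$. This is (2.1). Inserting $2\langle u-z^+,v-z^+\rangle_W\ge\|v-z^+\|_W^2-\|u-v\|_W^2$ gives (2.2). ∎

**Lemma 2.2** ([5]). *Let $g$ be a standard Gaussian vector in $\mathbb R^n$, let $\Phi$ be the standard normal distribution function, and let $E$ be a Borel set with $\mathbb P(g\in E)\ge\Phi(a)$. Then $\mathbb P(\operatorname{dist}(g,E)<r)\ge\Phi(a+r)$ for $r>0$. In particular, if $\mathbb P(g\in E)\ge1/4$ and $t\ge1$, then*
$$\mathbb P(\operatorname{dist}(g,E)\ge2t)\le\tfrac12e^{-t^2/2}.$$

**Definition 2.3.** A random point of $H$ has *spread* $\sigma$ if it equals $\Psi(g)$, where $g$ is a standard Gaussian vector in some $\mathbb R^n$ and $\Psi:\mathbb R^n\to H$ is $\sigma$-Lipschitz.

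Examples are a Gaussian point with covariance at most $\sigma^2I$ and a uniform point of a cube of side $\sigma$. For the cube, apply $\Phi$ to each coordinate.

## 3. Main results

We consider the following inertial version of (1.2).

**Algorithm 3.1.**

*Initialization:* Choose $\theta\in[0,1)$ and $z^0=(x^0,y^0)\in H$, and set $z^{-1}=z^0$.

*Iterative step:* For $k\ge0$, compute
$$\begin{cases}u^k=x^k+\theta(x^k-x^{k-1}),\\ v^k=y^k+\theta(y^k-y^{k-1}),\\ x^{k+1}=P_C\big(u^k-A^*(Au^k-Bv^k)\big),\\ y^{k+1}=P_Q\big(v^k+B^*(Au^k-Bv^k)\big).\end{cases}$$

With $d^k=z^k-z^{k-1}$ and $\hat z^k=z^k+\theta d^k$, the step reads $z^{k+1}=P_S(W\hat z^k)$. The stopping quantity and the iteration number are
$$e_k=\big(\|Ax^k-By^k\|^2+\|d^k\|^2\big)^{1/2},\qquad N_\varepsilon=\min\{k\ge1: e_k\le\varepsilon\}.$$
We shall also use $\zeta^k=z^k+\theta m\,d^k$. It satisfies
$$z^{k+1}=\theta z^k+(1-\theta)\zeta^{k+1},\qquad \zeta^{k+1}=\zeta^k-m(\hat z^k-z^{k+1}).\tag{3.1}$$
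Primes refer to a second run with the same $S$ and $\theta$, and $\delta^k=z^k-z'^k$.

**Lemma 3.2.** *For $k,K,l\ge1$ and $v\in S$,*
$$e_{k+1}^2\le e_k^2-(1-\theta^2)\|d^k\|^2,\tag{3.2}$$
$$\sum_{k=K+1}^{K+l}e_k^2-l\|Gv\|^2\lesssim e_K^2+\|z^K-v\|^2.\tag{3.3}$$
*If $v\in\Gamma$ and $\|z^0-v\|\le R$, then*
$$\|z^k-v\|\lesssim R,\qquad\sum_{k\ge1}e_k^2\lesssim R^2,\qquad ke_k^2\lesssim R^2.\tag{3.4}$$

*Proof.* Inequality (3.2) is (2.2) with comparison point $z^k$. Next use (2.2) with comparison point $\theta z^k+(1-\theta)v$, multiply by $m^2$, and use the convexity of $F$. This gives
$$m\|Gz^{k+1}\|^2+\mathcal E_{k+1}\le m\|Gv\|^2+\mathcal E_k,\qquad \mathcal E_k:=\theta m^2\|Gz^k\|^2+\|\zeta^k-v\|^2.$$
Sum over $K\le k<K+l$. Since $\mathcal E_K\lesssim e_K^2+\|z^K-v\|^2$, and $\sum_{k\ge K}\|d^k\|^2\lesssim e_K^2$ by (3.2), we obtain (3.3).

If $v\in\Gamma$, then (2.2) gives $\|z^1-v\|\le R$ and $e_1^2\le5R^2$. Now (3.4) follows from (3.3) and the monotonicity of $e_k$ and $\mathcal E_k$. ∎

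In particular, $N_\varepsilon\lesssim1+R^2/\varepsilon^2$ when $\operatorname{dist}(z^0,\Gamma)\le R$. The next lemma converts a distance between iterates into a difference of iteration numbers.

**Lemma 3.3.** *Consider two runs with operators $G,G'$ of norm at most one. Let $\eta\in(0,1]$ and $K=N'_\varepsilon<\infty$. Suppose that $\|\delta^{K-1}\|,\|\delta^K\|\le D$ and $\|(G-G')z'^K\|\le\eta\varepsilon/2$. Then*
$$N_{(1+\eta)\varepsilon}-N'_\varepsilon\lesssim\frac{D^2}{\eta^3\varepsilon^2}.$$

*Proof.* The triangle inequality gives $e_K\le(1+\eta/2)\varepsilon+3D$. If $6D\le\eta\varepsilon$, then $N_{(1+\eta)\varepsilon}\le K$.

Otherwise $e_K\le12D/\eta$. Apply (3.3) with $v=z'^K$, for which $\|Gv\|\le(1+\eta/2)\varepsilon$. Since $e_k$ is nonincreasing,
$$e_{K+l}^2\le(1+\eta/2)^2\varepsilon^2+\frac{\kappa D^2}{\eta^2l}$$
with $\kappa$ depending only on $\theta$. The right side is at most $(1+\eta)^2\varepsilon^2$ for $l=\lceil\kappa D^2/(\eta^3\varepsilon^2)\rceil$. Rounding up costs only a constant factor, because $D^2/(\eta^3\varepsilon^2)\ge1/36$. ∎

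**Lemma 3.4.** *Let $\theta\le1/3$, and consider two runs with operators $G,G'$ of norm at most one.*

(a) *If $G=G'$, then $\|\delta^k\|\le\|\delta^0\|$ for all $k$.*

(b) *If $\|z'^0\|\le R$ and the problem for $G'$ has a solution of norm at most $R$, then for $K\ge1$*
$$\max_{k\le K}\|\delta^k\|\lesssim\|\delta^0\|+R\sqrt K\,\|G-G'\|.$$

*Proof.* Put $E=G-G'$, $\Delta^k=\delta^k-\delta^{k-1}$ and $\hat\delta^k=\delta^k+\theta\Delta^k$. We have $W-W'=-G^*E-E^*G'$. Firm nonexpansiveness of $P_S$ therefore gives
$$\|\delta^{k+1}\|^2\le\langle\delta^{k+1},\hat\delta^k\rangle_W+\|G\delta^{k+1}\|\,\|E\hat z'^k\|+\|E\delta^{k+1}\|\,\|G'\hat z'^k\|.$$
Hence
$$\|\delta^{k+1}\|_W^2+\|\delta^{k+1}-\hat\delta^k\|_W^2+\|G\delta^{k+1}\|^2\le\|\hat\delta^k\|_W^2+b_k,$$
where $b_k=\|E\|^2\|\hat z'^k\|^2+2\|E\|\,\|\delta^{k+1}\|\,\|G'\hat z'^k\|$. With $\varphi_k=\|\delta^k\|_W^2$,
$$\|\hat\delta^k\|_W^2=(1+\theta)\varphi_k-\theta\varphi_{k-1}+\theta(1+\theta)\|\Delta^k\|_W^2,$$
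$$\|\delta^{k+1}-\hat\delta^k\|_W^2\ge(1-\theta)\|\Delta^{k+1}\|_W^2-\theta(1-\theta)\|\Delta^k\|_W^2 .$$
Because $1-\theta\ge2\theta$, the quantity $\Pi_k=\varphi_k-\theta\varphi_{k-1}+2\theta\|\Delta^k\|_W^2$ satisfies
$$\Pi_{k+1}+\|G\delta^{k+1}\|^2\le\Pi_k+b_k,\qquad\Pi_0=(1-\theta)\varphi_0 .$$
Thus $\|\delta^k\|^2\le\theta\varphi_{k-1}+(1-\theta)\varphi_0+\sum_{j<k}b_j$ for $k\ge1$. It follows that $D=\max_{k\le K}\|\delta^k\|$ satisfies
$$D^2\le\|\delta^0\|^2+m\sum_{j<K}b_j.$$
If $E=0$, this is (a). In case (b), (3.4) gives $\|\hat z'^j\|\lesssim R$ and $\sum_{j<K}\|G'\hat z'^j\|\lesssim R\sqrt K$. Hence $D^2\lesssim\|\delta^0\|^2+\|E\|^2R^2K+\|E\|DR\sqrt K$, which proves (b). ∎

For larger $\theta$ this argument fails. We show instead that two runs cannot separate much further once both move slowly.

**Lemma 3.5.** *Let $\theta\in[0,1)$, $G=G'$ and $K\ge1$. Then for all $k\ge K$,*
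$$\|\delta^k\|_W-\|\delta^K\|_W\lesssim\|d^{K-1}\|+\|d^K\|+\|d'^{K-1}\|+\|d'^K\|.$$

*Proof.* Let $\bar z^K=z^K$. For $k>K$, let $\bar z^k$ minimize the strongly convex function $mF+\frac12\|\cdot-\bar z^{k-1}\|_W^2$ over $S$. Put $r^K=\hat z^{K-1}-z^K$ and $r^k=(\bar z^{k-1}-\bar z^k)/m$ for $k>K$. By (2.1) and the optimality conditions,
$$L_k(v):=F(\bar z^k)+\langle r^k,v-\bar z^k\rangle_W\le F(v)\qquad(v\in S,\ k\ge K).\tag{3.5}$$
Adding (3.5) for the two runs shows that $\|\bar z^k-\bar z'^k\|_W$ is nonincreasing. It therefore suffices to prove
$$\|z^k-\bar z^k\|_W\lesssim\chi:=\|d^{K-1}\|+\|d^K\|\qquad(k\ge K).\tag{3.6}$$

Put $R_k=\|r^k\|_W^2$, so that $R_K\le\chi^2$, and put $g(i,j)=F(\bar z^i)-L_j(\bar z^i)\ge0$. For $K\le i<j$,
$$g(i,j)+g(j,i)=\langle r^i-r^j,\bar z^i-\bar z^j\rangle_W=m\sum_{l=i+1}^j\langle r^i-r^j,r^l\rangle_W.$$
The case $j=i+1$ gives $\|r^i-r^{i+1}\|_W^2\le R_i-R_{i+1}$. Thus $R_k$ is nonincreasing, and $\|r^l-r^j\|_W^2\le(j-l)(R_l-R_j)$ for $l\le j$. Consequently, for $i<l\le j$,
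$$2\langle r^i-r^j,r^l\rangle_W\le R_i-R_j+\|r^j-r^l\|_W^2\le(j-i)(R_i-R_j).$$
We conclude that
$$g(i,j)\le\tfrac m2(i-j)^2|R_i-R_j|\qquad(i,j\ge K).\tag{3.7}$$

Now average over future indices:
$$w^k=(1-\theta)\sum_{j\ge0}\theta^j\bar z^{k+j}\in S,\qquad\psi_k=F-(1-\theta)\sum_{j\ge0}\theta^jL_{k+1+j}.$$
The series converge, since $F(\bar z^k)$ and $R_k$ are nonincreasing. By (3.5), $\psi_{k-1}\ge\theta\psi_k\ge0$ on $S$ for $k\ge K$. The affine part subtracted in $\psi_k$ has slope $q^k=(w^k-w^{k+1})/m$. So with $p^k=\hat z^k-z^{k+1}$, inequality (2.1) gives
$$\langle p^k-q^k,v-z^{k+1}\rangle_W\le\psi_k(v)-\psi_k(z^{k+1})\qquad(v\in S).$$
Let $f^k=\zeta^k-w^k$. By (3.1), $f^{k+1}-f^k=-m(p^k-q^k)$. Therefore
$$\begin{aligned}\tfrac12\|f^{k+1}\|_W^2-\tfrac12\|f^k\|_W^2&\le m\langle p^k-q^k,w^{k+1}-z^{k+1}\rangle_W+\theta m^2\langle p^k-q^k,z^k-z^{k+1}\rangle_W\\&\le m\psi_k(w^{k+1})+\theta m^2\psi_k(z^k)-m^2\psi_k(z^{k+1}).\end{aligned}$$
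Hence $V_k=\frac12\|f^k\|_W^2+m^2\psi_{k-1}(z^k)$ satisfies $V_{k+1}\le V_k+m\psi_k(w^{k+1})$.

By convexity and (3.7),
$$\sum_{k\ge K}\psi_k(w^{k+1})\le\sum_{i,j\ge0}\theta^{i+j}\sum_{k>K}g(k+i,k+j)\le\frac m2\sum_{i,j\ge0}\theta^{i+j}|i-j|^3R_K\lesssim\chi^2.$$
Similarly $\psi_{K-1}(z^K)=(1-\theta)\sum_j\theta^jg(K,K+j)\lesssim\chi^2$. Also $\|w^k-\bar z^k\|_W\lesssim\chi$ for all $k\ge K$. Thus $V_k\lesssim\chi^2$ and $\|\zeta^k-\bar z^k\|_W\lesssim\chi$. The first identity in (3.1) now gives
$$\|z^{k+1}-\bar z^{k+1}\|_W-\theta\|z^k-\bar z^k\|_W\lesssim\chi,$$
and (3.6) follows. ∎

**Theorem 3.6.** *Consider two runs of Algorithm 3.1 on the same problem, and let $\delta=\|z^0-z'^0\|$.*

(a) *If $\theta\le1/3$, then $\sup_k\|z^k-z'^k\|\le\delta$.*

(b) *If $\theta<1$, $\operatorname{dist}(z^0,\Gamma)\le R$ and $0<\delta\le R/2$, then*
$$\sup_k\|z^k-z'^k\|\lesssim\frac{R}{\log(R/\delta)}.$$

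*Proof.* Part (a) is Lemma 3.4(a). For (b), note that
$$\|\delta^{k+1}\|\le\|\delta^k+\theta(\delta^k-\delta^{k-1})\|_W\le3\max\{\|\delta^k\|_W,\|\delta^{k-1}\|_W\}.\tag{3.8}$$
In particular $\|\delta^k\|\le3^k\delta$. Let $J\ge1$ be an integer. By (3.2) and (3.4),
$$\sum_{k\ge J}\big(\|d^k\|^2+\|d'^k\|^2\big)\lesssim R^2/J.$$
So for some $K\in[J+1,2J]$, the right side in Lemma 3.5 is $\lesssim R/J$. That lemma and (3.8) give $\sup_k\|\delta^k\|\lesssim9^J\delta+R/J$. Take $J=\lceil\frac15\log(R/\delta)\rceil$. Then $9^J\delta\le9R(\delta/R)^{1/2}$, and (b) follows. ∎

We can now prove the concentration theorem.

**Theorem 3.7.** *Let $\Gamma\ne\emptyset$, let $z^0$ have spread $\sigma$, and let $M$ be a median of $N_\varepsilon$. Let $\eta\in(0,1]$ and $t\ge1$. There is a constant $\kappa$, depending only on $\theta$, such that with probability at least $1-e^{-t^2/2}$,*
$$N_{(1+\eta)\varepsilon}\le M+w\qquad\text{and}\qquad N_{\varepsilon/(1+\eta)}\ge M-w,\tag{3.9}$$
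*in each of the following cases.*

(a) *$\theta\le1/3$ and $w=\dfrac{\kappa t^2\sigma^2}{\eta^3\varepsilon^2}$.*

(b) *$1/3<\theta<1$, $\ \mathbb P(\operatorname{dist}(z^0,\Gamma)\le R)\ge3/4$, $\ t\sigma\le R/4$, and $w=\dfrac{\kappa R^2}{\eta^3\varepsilon^2\log^2(R/(t\sigma))}$.*

*Proof.* Write $z^0=\Psi(g)$. Let $E_-$ and $E_+$ be the sets of $g$ on which $N_\varepsilon\le M$ and $N_\varepsilon\ge M$, respectively. In case (b), intersect both with $\{\operatorname{dist}(z^0,\Gamma)\le R\}$. Both sets are Borel and have probability at least $1/4$. By Lemma 2.2, with probability at least $1-e^{-t^2/2}$ there are $g_\pm\in E_\pm$ with $\|g-g_\pm\|<2t$.

The corresponding initial points are within $2t\sigma$ of $z^0$. By Theorem 3.6, their runs stay within $D$ of the run from $z^0$, where $D=2t\sigma$ in case (a) and $D\lesssim R/\log(R/(t\sigma))$ in case (b). Applying Lemma 3.3 with tolerances $\varepsilon$ and $\varepsilon/(1+\eta)$ gives
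$$N_{(1+\eta)\varepsilon}(g)\le N_\varepsilon(g_-)+w\le M+w,\qquad M\le N_\varepsilon(g_+)\le N_{\varepsilon/(1+\eta)}(g)+w.\qquad∎$$

If $w<1$ and $M$ is an integer, (3.9) becomes $N_{(1+\eta)\varepsilon}\le M\le N_{\varepsilon/(1+\eta)}$. The iteration number is then deterministic up to the change of tolerance. In case (a) this happens as soon as $\varepsilon$ is a large multiple of $\sigma$.

Below the threshold, the operators may also be random. In the next theorem, $\|G\|\le1$ is required only on the event $\Omega$.

**Theorem 3.8.** *Let $\theta\le1/3$ and let $C,Q$ be fixed. Let $G$ and $z^0$ be functions of a standard Gaussian vector $g$ such that*
$$\|G(g)-G(g')\|\le\sigma\|g-g'\|,\qquad\|z^0(g)-z^0(g')\|\le\sigma R\|g-g'\|.$$
*Let $\Omega$ be an event of probability at least $3/4$ on which $\|G\|\le1$, $\|z^0\|\le R$, and (1.1) has a solution of norm at most $R$. Let $M$ be a median of $N_\varepsilon$, $\eta\in(0,1]$ and $t\ge1$. There is a constant $\kappa$, depending only on $\theta$, such that if*
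$$w:=\frac{\kappa t^2\sigma^2R^2}{\eta^3\varepsilon^2}\le1,$$
*then with probability at least $\mathbb P(\Omega)-e^{-t^2/2}$,*
$$N_{(1+\eta)\varepsilon}\le(1+w)M\qquad\text{and}\qquad N_{\varepsilon/(1+\eta)}\ge\frac M{1+w}.$$

*Proof.* Let $g,g'\in\Omega$ with $\|g-g'\|\le2t$. Let $\varepsilon'\in[\varepsilon/2,\varepsilon]$ and $K=N_{\varepsilon'}(g')$. By Lemma 3.4(b), up to step $K$ the two runs stay within $D\lesssim t\sigma R\sqrt K$ of each other. By (3.4), $\|(G-G')z'^K\|\lesssim t\sigma R$. This is at most $\eta\varepsilon'/2$ if $\kappa$ is large, since $w\le1$. Lemma 3.3 then yields
$$N_{(1+\eta)\varepsilon'}(g)\le(1+w)N_{\varepsilon'}(g').$$
Conclude as in Theorem 3.7, using the sets $\Omega\cap\{N_\varepsilon\le M\}$ and $\Omega\cap\{N_\varepsilon\ge M\}$. ∎

For matrices with independent Gaussian entries of variance $O(1/n)$ one has $\sigma=O(n^{-1/2})$. If $R=O(1)$, the relative window tends to zero whenever $\varepsilon\sqrt n\to\infty$, however many iterations this tolerance requires.

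## 4. Examples

In this section $H_2=\{0\}$ and $A$ is a coordinate functional $h$. Thus $\|G\|=1$, and $W$ sets the coordinate $h$ to zero. The first example shows that the order $\sigma^2/\varepsilon^2$ in Theorem 3.7(a) cannot be lowered when $\varepsilon$ is a small multiple of $\sigma$ or less.

**Example 4.1.** Let $C=\{(h,\xi)\in\mathbb R^2:h\ge\nu\xi\}$ with $\nu=40\varepsilon/\sigma$, and let $z^0$ be Gaussian with mean $0$ and covariance $\sigma^2I$. The iteration is
$$\xi_k=\xi_{k-1}+\theta(\xi_{k-1}-\xi_{k-2})-\nu h_k,\qquad h_k=\nu\max\{\xi_k,0\}.$$
If $\xi_0<0$, then $e_2=0$. If $\xi_0\ge\sigma/10$, then $\xi_k\ge\xi_0(1-km\nu^2)$, so $h_k\ge2\varepsilon$ for $1\le k\le1/(2m\nu^2)$. Hence $N_\varepsilon\ge\sigma^2/(3200\,m\varepsilon^2)$. Each case has probability above $0.4$.

From now on $1/3<\theta<1$. The instability comes from projecting onto a rotating line.

**Lemma 4.2.** *There is $\kappa_1\ge3$, depending only on $\theta$, with the following property. Let $0<\kappa_1\sigma\le\lambda\le1$, and let $K\ge\kappa_1\log(1/\sigma)$ be an integer. Then there are lines $E_1,\dots,E_K$ through the origin of $\mathbb R^2$, with $E_1=E_2$ the first axis, such that the sequence*
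$$\bar\xi_1=\bar\xi_2=(\sigma,0),\qquad\bar\xi_{k+1}=P_{E_{k+1}}\big((1+\theta)\bar\xi_k-\theta\bar\xi_{k-1}\big)\quad(2\le k<K)$$
*satisfies*
$$|\bar\xi_{k+1}-(1+\theta)\bar\xi_k+\theta\bar\xi_{k-1}|\le4\lambda,\qquad|\bar\xi_{k+1}-\bar\xi_k|\le4m\lambda,$$
*and $\rho:=|\bar\xi_K|=\max_k|\bar\xi_k|\ge\lambda\sqrt K/\kappa_1$.*

*Proof.* Fix $\omega\in(0,\pi/4)$ with $\cos\omega>\theta$ and $\theta(1+2\cos\omega)>1$. This is possible because $1/3<\theta<1$. Then there is $c_0>0$ such that for $0<\phi\le\omega$,
$$(1+\theta)\cos\phi-\theta\cos2\phi-1=(1-\cos\phi)\big(\theta(1+2\cos\phi)-1\big)\ge c_0\phi^2.\tag{4.1}$$
Obtain the oriented line $E_k$ from $E_{k-1}$ by a rotation through $\phi_k$, with $\phi_2=0$. The coordinate $a_k$ of $\bar\xi_k$ on $E_k$ satisfies
$$a_{k+1}=(1+\theta)\cos\phi_{k+1}\,a_k-\theta\cos(\phi_k+\phi_{k+1})\,a_{k-1}.$$

First take $\phi_k=\omega$ for all $k\ge3$. Then $a_2=\sigma$ and $a_3=\sigma\cos\omega$, and the later terms obey a recursion with characteristic polynomial $X^2-(1+\theta)\cos\omega\,X+\theta\cos2\omega$. By (4.1), its roots satisfy $X_1>1$ and $0<X_2<\theta<\cos\omega$. Since $a_3>X_2a_2$, the coefficient of $X_1^k$ is positive. Hence there is $k_0\ge3$, depending only on $\theta$, with $a_{k_0-1}>0$ and $a_{k_0}=\max_{k\le k_0}|a_k|$. For large $\kappa_1$ we have $\sigma\le a_{k_0}\le\lambda$.

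Keep these angles up to $k_0$, and for $k\ge k_0$ set
$$\phi_{k+1}=\min\{\omega,\lambda/a_k\}.$$
If $a_k\ge a_{k-1}>0$, then $\phi_{k+1}\le\phi_k$, so $0\le\cos(\phi_k+\phi_{k+1})\le\cos2\phi_{k+1}$. Now (4.1) gives
$$a_{k+1}\ge(1+c_0\phi_{k+1}^2)a_k .$$
By induction this holds for all $k\ge k_0$. Thus $a_k$ grows geometrically until it exceeds $\lambda/\omega$, which happens before step $K/2$ if $\kappa_1$ is large. Afterwards $a_k^2$ increases by at least $2c_0\lambda^2$ per step. This proves the claim on $\rho$.

The component removed by the projection onto $E_{k+1}$ has length at most
$$2|a_k|\phi_{k+1}+|a_{k-1}|(\phi_k+\phi_{k+1})\le4\lambda.$$
Hence $|\bar\xi_{k+1}-\bar\xi_k|\le\theta|\bar\xi_k-\bar\xi_{k-1}|+4\lambda$, which gives the remaining bound. ∎

We now build one convex set whose projection performs these steps in order. An extra coordinate $s$ serves as a clock.

**Theorem 4.3.** *Let $1/3<\theta<1$. There are $\kappa,\sigma_0>0$, depending only on $\theta$, with the following property. Let $0<\sigma\le\sigma_0$, $\Lambda=\log(1/\sigma)$ and $0<\varepsilon\le\Lambda^{-2}$. Then there is a closed convex set $C\subset\mathbb R^4$ with $0\in\Gamma$ such that, for $z^0$ Gaussian with mean $(2,0,0,0)$ and covariance $\sigma^2I$,*
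$$\mathbb P\Big(N_\varepsilon\ge\frac1{\kappa\Lambda^2\varepsilon^2}\Big)\ge0.4,\qquad\mathbb P\Big(N_{\varepsilon'}\le\kappa\Lambda\log\frac1{\varepsilon'}\ \text{ for all }0<\varepsilon'\le\tfrac12\Big)\ge0.4 .$$
*Moreover, there are two initial points of norm at most $3$, at distance $2\sigma$, whose runs separate by at least $1/(\kappa\Lambda)$.*

*Proof.* **Step 1: the set.** Write points as $(s,h,\xi)\in\mathbb R\times\mathbb R\times\mathbb R^2$. Put
$$K=\lceil\kappa_1\Lambda\rceil,\qquad\mu=(20mK)^{-1/2},\qquad\beta=\frac{\mu^2}{8m},\qquad\lambda=\frac{\beta\mu}8 .$$
Take $E_k,\bar\xi_k,\rho$ from Lemma 4.2, and set $q=\bar\xi_K/\rho$ and $\nu=40\varepsilon/\rho$. Here $\mu$ has order $\Lambda^{-1/2}$, $\lambda$ has order $\Lambda^{-3/2}$, and $\Lambda^{-1}\lesssim\rho\le\sigma+4m\lambda K$. So for small $\sigma_0$ the lemma applies, and
$$\sigma\le\lambda\le\frac{\mu^2}{32},\qquad8m^2\lambda\le\frac\rho{100},\qquad\rho\le\frac13,\qquad3\nu\rho<\frac\mu2,\qquad3\nu^2\rho\le8\lambda.\tag{4.2}$$

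Let $b(s)=\mu(s+\frac12\max\{s,0\}^2)$. Define $\tau_{-1}=\tau_0=2$ and
$$\tau_k+\big(b(\tau_k)+\tfrac{\mu^5}{32}\big)b'(\tau_k)=\tau_{k-1}+\theta(\tau_{k-1}-\tau_{k-2})\qquad(1\le k\le K).$$
On $[1,2]$ the product on the left is increasing and lies between $3\mu^2$ and $15\mu^2$. By induction and the intermediate value theorem, there are solutions $\tau_k\in[5/4,2]$ with
$$3\mu^2\le\tau_{k-1}-\tau_k\le15m\mu^2=\frac3{4K}.$$

Let $\ell_j$ be the tangent line of $b$ at $\tau_j$, with slope $\ell_j'\le3\mu$. Define
$$c_j(s,\xi)=\ell_j(s)+\frac{\mu^5}{32}+\beta\operatorname{dist}(\xi,E_j),$$
$$C=\big\{(s,h,\xi):\ h\ge b(s),\ \ h\ge\nu\langle q,\xi\rangle,\ \ h\ge c_j(s,\xi)\text{ for }1\le j\le K\big\}.$$
For $s\ge0$ we have $b(s)-\ell_j(s)=\frac\mu2(s-\tau_j)^2$, and $b-\ell_j$ is decreasing to the left of $\tau_j$. Hence $c_j(s,\xi)\le b(s)$ in each of the following cases:
$$s\ge0,\quad|s-\tau_j|\ge\tfrac12\mu^2l,\quad\operatorname{dist}(\xi,E_j)\le8m\lambda l\quad\text{for some }l\ge1;\tag{4.3}$$
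$$s\le\tfrac12,\quad|\xi|\le1.\tag{4.4}$$
Indeed, in case (4.3), $b-\ell_j\ge\mu^5l^2/8\ge\mu^5/32+\mu^5l/64$. In case (4.4), $b-\ell_j\ge\mu/4\ge\mu^5/32+\beta$. In particular $0\in\Gamma$.

Write $z^k=(s_k,h_k,\xi_k)$ and $\xi_0=\sigma(Z,Z_2)$. We work on the event
$$|s_0-2|\le4\sigma,\qquad|Z_2|\le4,\qquad0.1\le|Z|\le2 .$$
Its parts with $Z>0$ and with $Z<0$ each have probability above $0.4$.

**Step 2: the first $K$ iterations.** We claim that for $1\le k\le K$,
$$\xi_k=Z\bar\xi_k,\qquad h_k=\ell_k(s_k)+\frac{\mu^5}{32},\qquad s_k=\hat s_{k-1}-h_k\ell_k',\tag{4.5}$$
where hats denote the inertial extrapolation. Define a sequence by (4.5). We check that it is the run of the algorithm.

The numbers $\tau_k$ satisfy the same recursion as $s_k$. Hence $o_k=s_k-\tau_k$ satisfies $(1+\ell_k'^2)o_k=o_{k-1}+\theta(o_{k-1}-o_{k-2})$. This gives $|o_k-o_{k-1}|\le9m\mu^2\max_{j<k}|o_j|$, and so
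$$|s_k-\tau_k|\le(1+9m\mu^2)^K\,4\sigma\le8\sigma\le\mu^2/4 .$$
It follows that $s_k$ is decreasing, that $h_k\ge b(s_k)\ge\mu$, and that $|s_k-\tau_j|\ge2\mu^2|k-j|$ for $j\ne k$. Also
$$\operatorname{dist}(\xi_k,E_j)\le|\xi_k-\xi_j|\le8m\lambda|k-j|,\qquad\nu\langle q,\xi_k\rangle\le2\nu\rho<\mu.$$
By (4.3), the point $(s_k,h_k,\xi_k)$ lies in $C$, and its constraint $h\ge c_k$ is active.

Next, $\xi_k=P_{E_k}\hat\xi_{k-1}$. For $k\ge3$ this is the recursion of Lemma 4.2. For $k=1,2$ it holds because $E_1=E_2$ and $\xi_{-1}=\xi_0$. In all cases $|\hat\xi_{k-1}-\xi_k|\le8\lambda=\beta\mu\le\beta h_k$. Therefore
$$(\hat s_{k-1},0,\hat\xi_{k-1})-(s_k,h_k,\xi_k)=h_k(\ell_k',-1,n_k),\qquad n_k\in E_k^\perp,\quad|n_k|\le\beta.$$
This vector is normal to the active constraint $h\ge c_k$, and hence to $C$. So (4.5) is the run of the algorithm.

Taking $s_0=2$, $h_0=Z_2=0$ and $Z=\pm1$ gives two runs at distance $2\rho$ at step $K$. Since $\Lambda^{-1}\lesssim\rho$, this proves the last assertion of the theorem.

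**Step 3: the later iterations.** Continue the run after step $K$ with $C$ replaced by the larger set $C^+=\{h\ge b(s),\ h\ge\nu\langle q,\xi\rangle\}$. Put $\pi_k=\langle q,\xi_k\rangle$, so that $\pi_K=Z\rho$. The optimality conditions for the projection give $p_k,\tilde p_k\ge0$ with
$$h_k=p_k+\tilde p_k,\qquad s_k=\hat s_{k-1}-p_kb'(s_k),\qquad\xi_k=\hat\xi_{k-1}-\tilde p_k\nu q .$$
Here $h_k=b(s_k)$ if $p_k>0$, and $h_k=\nu\pi_k$ if $\tilde p_k>0$.

The sequence $s_k$ remains nonincreasing. The velocity inherited from step $K$ moves $\xi$ by at most $8m^2\lambda\le\rho/100$ in total, and the new terms point along $-q$. Hence $\pi_k\le Z\rho+\rho/100\le3\rho$. By (4.2), $\tilde p_k\nu\le3\nu^2\rho\le8\lambda$, so the bound $|\xi_k-\xi_{k-1}|\le8m\lambda$ persists. If $Z<0$, then $\pi_k<0$ and $\tilde p_k=0$ for all $k>K$.

Call $k>K$ *relevant* if $Z<0$, or if $Z>0$ and $k-K\le1/(100m\nu^2)$. For $Z<0$ we have $|\xi_k-\xi_K|\le\rho/100$. For $Z>0$ and relevant $k$,
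$$|\xi_k-\xi_K|\le\frac\rho{100}+3m\nu^2\rho\,(k-K)\le0.04\rho.\tag{4.6}$$
In both cases $|\xi_k|\le3\rho\le1$.

We claim that $z^k\in C$ for every relevant $k$. If $s_k\le1/2$, this follows from (4.4). If $s_k>1/2$, then for $K<i\le k$ we have $h_i\ge b(1/2)>3\nu\rho$. Thus $\tilde p_i=0$ and
$$s_{i-1}-s_i\ge b(\tfrac12)b'(\tfrac12)=\tfrac{15}{16}\mu^2.$$
It follows that $\tau_j-s_k\ge\frac12\mu^2(k-j)$ for all $j\le K$, and (4.3) applies with $l=k-j$. This proves the claim.

A projection onto $C^+$ that lies in $C$ is also the projection onto $C$. So the continued run is the true run at all relevant indices.

**Step 4: the two outcomes.** Let $Z>0$. By (4.6), $h_k\ge\nu\pi_k\ge0.06\nu\rho>\varepsilon$ for $k=K$ and for all relevant $k$. Since $e_k\ge h_k$ and $e_k$ is nonincreasing,
$$N_\varepsilon\ge\frac1{100m\nu^2}=\frac{\rho^2}{160000\,m\varepsilon^2}\ge\frac1{\kappa\Lambda^2\varepsilon^2}.$$

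Let $Z<0$. For $k>K$ we have $h_k=p_k=\max\{b(s_k),0\}$, and $s_k\le s_{k-1}/(1+\mu^2)$ whenever $s_k>0$. Hence $h_k\le4\mu(1+\mu^2)^{K-k}$. The steps of $\xi$ decay by the factor $\theta$, and
$$|s_k-s_{k-1}|\le\theta|s_{k-1}-s_{k-2}|+3\mu h_k.$$
For small $\sigma_0$ we have $\theta(1+\mu^2)\le(1+\theta)/2$, and therefore $e_k\lesssim(1+\mu^2)^{K-k}$. As $K$ and $\mu^{-2}$ have order $\Lambda$, this gives $N_{\varepsilon'}\le\kappa\Lambda\log(1/\varepsilon')$ for all $\varepsilon'\le1/2$. ∎

To compare with Theorem 3.7(b), let $\varepsilon\le\Lambda^{-2}/2$ and apply Theorem 4.3 with tolerance $2\varepsilon$. Take $R=3$, $\eta=1$ and $t=2$. An event of probability $1-e^{-2}$ meets both outcomes. So for small $\sigma$, any $M$ and $w$ for which (3.9) holds with that probability must satisfy $1/(\Lambda^2\varepsilon^2)\lesssim w$. Thus the order in Theorem 3.7(b) is exact, and the bound of Theorem 3.7(a) fails for every $\theta>1/3$. The last assertion of Theorem 4.3 shows that the order in Theorem 3.6(b) is exact too.

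**Remark 4.4.** In Theorem 4.3, the pair $(s_k,\xi_k)$ follows Nesterov's gradient method with unit step and constant momentum $\theta$ for the function
$$f(s,\xi)=\tfrac12\operatorname{dist}^2((s,0,\xi),C),$$
which is convex with a $1$-Lipschitz gradient. Conversely, the proof of Lemma 3.4(a) applies to every firmly nonexpansive map, and so to $I-\nabla f$ for every such $f$. Hence, in dimension at least three, the iterates of this method are Lipschitz in the initial point, uniformly in $k$ and $f$, exactly when $\theta\le1/3$.

**Remark 4.5.** Theorem 3.6 fails for half-space relaxations of nonsmooth constraints, even with $\theta=0$ and $A=B=0$. For the level function $c(s,\xi)=\max\{s,s+\xi\}$ on $\mathbb R^2$ and small $\sigma>0$, subgradient projections take $(1,-\sigma)$ to $(0,-\sigma)$. They take $(1,\sigma)$ to $(0,(\sigma-1)/2)$. The two limits stay about $1/2$ apart as $\sigma\to0$.

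## References

[1] F. Alvarez, H. Attouch, *An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping*, Set-Valued Anal., **9** (2001), 3–11.

[2] A. Attia, T. Koren, *Algorithmic instabilities of accelerated gradient descent*, Adv. Neural Inf. Process. Syst., **34** (2021).

[3] H. Attouch, R. I. Boţ, D.-K. Nguyen, *Fast convex optimization via time scale and averaging of the steepest descent*, arXiv:2208.08260.

[4] A. Beck, M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci., **2** (2009), 183–202.

[5] C. Borell, *The Brunn–Minkowski inequality in Gauss space*, Invent. Math., **30** (1975), 207–216.

[6] C. L. Byrne, A. Moudafi, *Extensions of the CQ algorithm for the split feasibility and split equality problems*, hal-00776640 (2012).

[7] M. Celentano, C. Cheng, A. Montanari, *The high-dimensional asymptotics of first order methods with random data*, arXiv:2112.07572.

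[8] Y. Censor, T. Elfving, *A multiprojection algorithm using Bregman projections in a product space*, Numer. Algorithms, **8** (1994), 221–239.

[9] Y.-Z. Dang, J. Sun, H.-L. Xu, *Inertial accelerated algorithms for solving a split feasibility problem*, J. Ind. Manag. Optim., **13** (2017), 1383–1394.

[10] P. Deift, G. Menon, S. Olver, T. Trogdon, *Universality in numerical computations with random data*, Proc. Natl. Acad. Sci. USA, **111** (2014), 14973–14978.

[11] P. Deift, T. Trogdon, *The conjugate gradient algorithm on well-conditioned Wishart matrices is almost deterministic*, Quart. Appl. Math., **79** (2021), 125–161.

[12] Q. Han, *Entrywise dynamics and universality of general first order methods*, arXiv:2406.19061.

[13] M. Hardt, B. Recht, Y. Singer, *Train faster, generalize better: stability of stochastic gradient descent*, Proc. 33rd Int. Conf. Machine Learning (2016), 1225–1234.

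[14] N. B. Kovachki, A. M. Stuart, *Continuous time analysis of momentum methods*, J. Mach. Learn. Res., **22** (2021), 1–40.

[15] V. V. Kulkarni, M. G. Safonov, *Incremental positivity nonpreservation by stability multipliers*, IEEE Trans. Automat. Control, **47** (2002), 173–177.

[16] M. Li, X. Kao, H. Che, *Relaxed inertial accelerated algorithms for solving split equality feasibility problem*, J. Nonlinear Sci. Appl., **10** (2017), doi:10.22436/jnsa.010.08.07.

[17] A. Moudafi, *Alternating CQ-algorithms for convex feasibility and split fixed-point problems*, J. Nonlinear Convex Anal., **15** (2014), 809–818.

[18] R. H. Nochetto, G. Savaré, C. Verdi, *A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations*, Comm. Pure Appl. Math., **53** (2000), 525–589.

[19] C. Paquette, B. van Merriënboer, E. Paquette, F. Pedregosa, *Halting time is predictable for large models: a universality property and average-case analysis*, Found. Comput. Math., **23** (2023), 597–673.
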